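\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\widehat{w}}

\title{Almost Sure Approximation of Random Fields via Stochastic Interpolation Neural Network Operators: A Diophantine Criterion}
\author{Claude}
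\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when multivariate stochastic interpolation neural network operators (SINNOs), and in particular multilinear interpolants, converge almost surely to a random field at a given point $t\in(0,1)^d$. For $d\ge2$ the answer depends on the arithmetic of $t$. Under the condition $\E|X_s-X_{s'}|^2\le C|s-s'|^\alpha$, the critical exponent is
\[
\alpha_c(t)=\min\Big\{\frac{d}{d+1},\ \frac{1+\hw(t)}{1+2\hw(t)}\Big\},
\]
where $\hw(t)$ is the uniform exponent of simultaneous rational approximation to $t$. This follows from a necessary and sufficient series test that is valid at every interior point. We also find the best almost sure rates and the largest possible Hausdorff dimension of the divergence set. As an application, we show that the same arithmetic threshold governs fractional stable fields.
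\end{abstract}

\section{Introduction}

Neural network operators (NNOs) are networks with one hidden layer whose coefficients are read off from samples of the target. They go back to Cardaliaguet and Euvrard \cite{CE}, and Anastassiou \cite{An} studied their rates of convergence. Costarelli \cite{Co1,Co2} constructed interpolating NNOs from the ramp function. Qian and Yu \cite{QY} replaced the ramp by a class $\mathcal A(m)$ of sigmoidal functions, and the multivariate case of their construction appears in \cite{WYG}.

Recently, Saini and Singh \cite{SS} used the values of a second-order process as coefficients. For a random field $X$ on $[0,1]^d$, their \emph{stochastic interpolation neural network operators} (SINNOs) take the form
\begin{equation}\label{eq:S}
\cS_n(X,t)=\sum_{k\in\{0,\dots,n\}^d}X_{k/n}\prod_{i=1}^d\varphi_{\mathcal A(m)}\big(2m(nt_i-k_i)\big).
\end{equation}
They treat $d=1$ and propose higher dimensions for future work. They bound the mean square error by the modulus of continuity, and they state that $\cS_n(X,t)\to X_t$ almost surely for every second-order process. The latter statement needs a hypothesis, because the series in its Borel--Cantelli argument may diverge. If $\E|X_s-X_{s'}|^2\le C|s-s'|^\alpha$, an argument of that kind works for $\alpha>1$.

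\medskip
For the ramp function, \eqref{eq:S} is multilinear interpolation, whose mean square error for random fields was analyzed by Abramowicz and Seleznjev \cite{AS}. Almost sure convergence is usually deduced from sample continuity. Sharp increment conditions for continuity and boundedness are due to Hahn and Klass \cite{HK}, Talagrand \cite{Ta} and Bednorz \cite{Be}. This route is of little use for second-order fields: Kolmogorov's criterion requires $\alpha>d$, which for $d\ge2$ holds only when $X_s$ does not depend on $s$. At a fixed point $t$, however, the operators only see the rational nodes next to $t$. The local distribution of rational points around a given point has been studied by Huang and de Saxc\'e \cite{HS} from the viewpoint of equidistribution. Here we need packing estimates at every point and every scale, including points around which the nodes are far from equidistributed.

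\medskip
In this paper we prove such estimates (Theorem~\ref{thm:pack}) and use them to solve the convergence problem at each interior point. Put
\begin{equation}\label{eq:h}
h_n(t)=\frac1n\min\Big\{n^{-1/d},\ \min_{q\in\mathbb N}\max\Big(\frac qn,\|qt\|\Big)\Big\},
\end{equation}
where $\|\cdot\|$ is the distance to $\Z^d$. Under a mild regularity assumption on $W$, the SINNOs converge almost surely at $t$ for all fields with mean square modulus $O(W)$ if and only if
\[
\sum_{n\ge1}W\big(h_n(t)\big)<\infty
\]
(Theorem~\ref{thm:main}). One stationary field witnesses the necessity at all points. The formula for $\alpha_c(t)$ follows. For $d\ge2$ its set of values is $\{\frac12\}\cup[\frac23,\frac d{d+1}]$. We then determine the best almost sure rates (Theorem~\ref{thm:rate}) and the size of the divergence set of a sample path (Theorem~\ref{thm:dim}). Finally, we show that the dependence on the arithmetic of $t$ occurs for a standard model, the fractional stable field (Theorem~\ref{thm:stable}).

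\section{Preliminaries}

Let $(\Omega,\mathcal F,\PP)$ be a probability space and let $\cT=[0,1]^d$. A \emph{random field} is a family $X=(X_s)_{s\in\cT}$ of real random variables. We write $|\cdot|$ for the maximum norm, $B(z,r)$ for its closed balls, and $\|z\|=\min_{k\in\Z^d}|z-k|$. The letter $N$ always denotes a power of $2$, and sums and limits over $N$ run through these powers. Positive constants $c,C$, including those implicit in $\asymp$, may depend on $d$, $t$ and the other fixed data. They do not depend on $n$, $N$ or the scale $\eps$.

\begin{definition}
For $m>0$, the class $\mathcal A(m)$ consists of the non-decreasing functions $\eta$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$. The associated \emph{activation function} is $\varphi_{\mathcal A(m)}(x)=\eta(x+m)-\eta(x-m)$.
\end{definition}

We assume throughout that $0<\eta<1$ on $(-m,m)$. This holds for the ramp and for the sigmoidal functions generated by $B$-splines, and it is used only in lower bounds. The function $\varphi(x)=\varphi_{\mathcal A(m)}(2mx)$ is then positive on $(-1,1)$, zero elsewhere, and monotone on each side of $0$. Moreover, $\varphi(x)+\varphi(x-1)=1$ on $[0,1]$.

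\begin{definition}
For a non-decreasing function $W:(0,\infty)\to(0,\infty)$, let $\cC(W)$ be the class of fields with $X_s\in L^2(\Omega,\mathcal F,\PP)$ such that, for some $C$,
\[
\E|X_s-X_{s'}|^2\le C\,W(|s-s'|),\qquad s\ne s'.
\]
For $W(h)=h^\alpha$ we write $\cC^\alpha$. We call $W$ \emph{admissible} if $W(0+)=0$ and $W(h)h^{-\theta}$ is non-increasing for some $\theta\in(0,1)$. A \emph{rate} is a positive non-increasing sequence $(\psi_n)$ with $\inf_n\psi_{2n}/\psi_n>0$.
\end{definition}

\begin{definition}[Uniform Diophantine exponent]
For $t\in\R^d$, let $\hw(t)$ be the supremum of all $w$ such that, for every sufficiently large $Q$, some integer $1\le q\le Q$ satisfies $\|qt\|\le Q^{-w}$. Put
\[
\alpha_c(t)=\min\Big\{\frac{d}{d+1},\ \frac{1+\hw(t)}{1+2\hw(t)}\Big\},
\]
with $\alpha_c(t)=1/2$ if $\hw(t)=\infty$.
\end{definition}

\begin{remark}\label{rem:w}
We shall use the following known facts.
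\begin{enumerate}
\item[(i)] If $t\in\Q^d$, then $\hw(t)=\infty$. Otherwise $1/d\le\hw(t)\le1$, by theorems of Dirichlet and Khintchine \cite{Kh}.
\item[(ii)] Each value in $[1/d,1]$ is attained at a point for which $1,t_1,\dots,t_d$ are linearly independent over $\Q$; see Marnat \cite{Ma}.
\item[(iii)] If $1,t_1,\dots,t_d$ are algebraic and span a space of dimension $k+1\ge2$ over $\Q$, then $\hw(t)=1/k$. This follows from Schmidt's theorem \cite{Sc}, applied to $k$ independent coordinates.
\end{enumerate}
\end{remark}

For $t\in\cT$ and $n\ge1$, consider the lattice
\[
\Lambda_n=\{(q/n,\ k-qt):q\in\Z,\ k\in\Z^d\}\subset\R^{d+1},
\]
which has covolume $1/n$. Let $\lambda_1(n)\le\dots\le\lambda_{d+1}(n)$ be its successive minima in the maximum norm, and put
\[
\eps_n=\min\{n^{-1/d},\lambda_1(n)\},\qquad h_n=h_n(t)=\eps_n/n.
\]
By (L1) below, this agrees with \eqref{eq:h}.

\begin{lemma}\label{lem:lattice}
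The following properties hold:
\begin{enumerate}
\item[\textnormal{(L1)}] $\lambda_1(n)=\min_{q\ge1}\max(q/n,\|qt\|)\ge1/n$, $\lambda_{d+1}(n)\le1$, and $\prod_i\lambda_i(n)\asymp1/n$;
\item[\textnormal{(L2)}] $\Lambda_n$ has a basis $b_1,\dots,b_{d+1}$ with $|\sum_iv_ib_i|\asymp\max_i|v_i|\lambda_i(n)$ for all real $v_i$;
\item[\textnormal{(L3)}] $\eps_n$ is non-increasing, $1/n\le\eps_n\le1$, and $h_{2n}\le h_n/2$;
\item[\textnormal{(L4)}] $\liminf_N\log(1/h_N)/\log N=1/\alpha_c(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The independent vectors $(1/n,-t),(0,e_1),\dots,(0,e_d)$ have norm at most $1$, and nonzero lattice vectors with $q=0$ have norm at least $1$. Together with Minkowski's second theorem, this gives (L1), and (L3) follows.

There is a basis with $|b_i|\le i\lambda_i$; see \cite[Chapters V and VIII]{Ca}. For $v=\sum v_ib_i$, Cramer's rule gives $|v_i|\le Cn|v|\prod_{j\ne i}\lambda_j\le C|v|/\lambda_i$. This proves (L2).

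Let $0<a<1$ and $Q=n^{1-a}$. By (L1), $\lambda_1(n)\le n^{-a}$ if and only if some $1\le q\le Q$ satisfies $\|qt\|\le Q^{-a/(1-a)}$. Hence $\liminf_n\log(1/\lambda_1(n))/\log n=\hw/(1+\hw)$, read as $1$ if $\hw=\infty$. Therefore
\[
\liminf_{n\to\infty}\frac{\log(1/h_n)}{\log n}=1+\max\Big\{\frac1d,\frac{\hw}{1+\hw}\Big\}=\frac1{\alpha_c(t)}.
\]
By monotonicity, the lower limit along powers of $2$ is the same.
\end{proof}

We also need two probabilistic tools. The first is a form of Kolmogorov's chaining argument. We state it under the tail condition
\begin{equation}\label{eq:tail}
\PP(|X_s-X_{s'}|>x)\le C_0\,x^{-p}\,W(|s-s'|),\qquad x>0,\quad s\ne s',
\end{equation}
where $p>0$. Every field in $\cC(W)$ satisfies \eqref{eq:tail} with $p=2$. Let $\cP(F,h)$ be the largest size of an $h$-separated subset of $F$, that is, a subset whose mutual distances are at least $h$.

\begin{lemma}[Chaining]\label{lem:chain}
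Assume \eqref{eq:tail}. Let $t\in\cT$, let $F\subset\cT\cap B(t,\rho)$ be finite and nonempty, and let $J\ge0$ be an integer. Put
\[
a_j=\cP(F,2^{-j}\rho)\,W(2^{1-j}\rho)\quad(1\le j\le J),\qquad a_{J+1}=\#F\cdot W(2^{-J}\rho).
\]
Then
\[
\PP\Big(\max_{s\in F}|X_s-X_t|>x\Big)\le C_0\,x^{-p}\Big(\sum_{j=1}^{J+1}a_j^{1/(p+1)}\Big)^{p+1}.
\]
\end{lemma}

\begin{proof}
Let $F^0=\{t\}$ and $F^{J+1}=F$. For $1\le j\le J$, let $F^j$ be a maximal $2^{-j}\rho$-separated subset of $F$. Link each point of $F^j$ to a point of $F^{j-1}$ within distance $2^{1-j}\rho$. Choose numbers $x_j$ proportional to $a_j^{1/(p+1)}$ with sum $x$. If the maximum exceeds $x$, then for some $j$ the increment along a link of level $j$ exceeds $x_j$. This has probability at most $C_0\sum_ja_jx_j^{-p}$, which is the stated bound.
\end{proof}

The second tool concerns Poisson series. Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$, and let $(\xi_e)_{e\in\Pi}$ be independent symmetric signs. Suppose that the functions $g_e$ satisfy $\int\min\{1,g_e(s)^2\}\,d\nu(e)<\infty$ for each $s$. Then $\sum_{e\in\Pi}g_e(s)^2<\infty$ almost surely, so
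\begin{equation}\label{eq:poisson}
X_s=\sum_{e\in\Pi}\xi_e\,g_e(s)
\end{equation}
converges almost surely. If the functions $e\mapsto g_e(s)$ lie in $L^2(\nu)$, then $X_s\in L^2$ and $\E|X_s-X_{s'}|^2=\int|g_e(s)-g_e(s')|^2d\nu(e)$. The next lemma adapts the usual proof of unboundedness for stable processes \cite[Chapter 10]{ST}.

\begin{lemma}\label{lem:poisson}
Let $X$ be given by \eqref{eq:poisson}, let each $\ell_n$ be a finite linear combination of point evaluations, and let $x>0$. Suppose that $\ell_n(g_e)\to0$ for $\nu$-almost every $e$, and that
\[
\nu\{e:|\ell_n(g_e)|\ge x\text{ for some }n\ge n_0\}=\infty\qquad\text{for every }n_0.
\]
Then $\limsup_n|\ell_n(X)|\ge x$ almost surely.
\end{lemma}

\begin{proof}
Condition on $\Pi$. Almost surely there are infinitely many $n$ for which some $e\in\Pi$ has $|\ell_n(g_e)|\ge x$. For such $n$, reversing $\xi_e$ changes $\ell_n(X)$ by at least $2x$, so $\PP(|\ell_n(X)|\ge x\mid\Pi)\ge1/2$. By Fatou's lemma, the event $\limsup_n|\ell_n(X)|\ge x$ has conditional probability at least $1/2$. Since $\ell_n(g_e)\to0$ for all $e\in\Pi$, it is a tail event of the signs. Kolmogorov's zero--one law completes the proof.
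\end{proof}

\section{Multivariate Stochastic Interpolation Neural Network Operators}

In this section, we first describe the nodes used by the operators at a fixed point. We then derive the convergence criterion, the rates and the path-wise result.

\begin{definition}
The SINNOs of a random field $X$ and their errors are
\[
\cS_n(X,t)=\sum_{k\in\{0,\dots,n\}^d}X_{k/n}\prod_{i=1}^d\varphi(nt_i-k_i),\qquad \cR_n(X,t)=\cS_n(X,t)-X_t.
\]
We use the same notation for deterministic functions. The set of \emph{active nodes} of level $N$ at $t$ is
\[
F_N=\{k/n:\ N\le n<2N,\ k\in\Z^d,\ |k-nt|<1\}\subset\cT\cap B(t,1/N).
\]
\end{definition}

The weights are nonnegative and have sum $1$. Hence
\begin{equation}\label{eq:convex}
\max_{N\le n<2N}|\cR_n(X,t)|\le\max_{s\in F_N}|X_s-X_t|.
\end{equation}
For lower bounds we need nodes whose weights are not small. Let $t\in(0,1)^d$ and $\tau=\frac12\min_i\|t_i\|>0$. Call $n$ \emph{regular} if $\|nt_i\|\ge\tau$ for all $i$, and let $G_N\subset F_N$ be the set of nodes arising from regular $n$. For these nodes, $\tau\le|k_i-nt_i|\le1-\tau$. Put $w_0=\min\{\varphi(1-\tau),\varphi(\tau-1)\}^d>0$. Then for each $s\in G_N$ there is $n\in[N,2N)$ such that
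\begin{equation}\label{eq:good}
|s-t|\ge\frac{\tau}{2N},\qquad \cR_n(g,t)\ge w_0\,g(s)-g(t)\quad\text{for all }g\ge0.
\end{equation}

\subsection{Geometry of the Active Nodes}

For $0<\eps\le1$, define
\[
\cD_N(\eps)=\min\Big\{\eps^{-d},\ N\prod_{i=1}^{d-1}\min\Big(1,\frac{\lambda_i(N)}{\eps}\Big)\Big\}.
\]
Then
\begin{equation}\label{eq:D}
\cD_N(\eps)=N\quad\text{for }\eps\le\eps_N,\qquad \cD_N(\eps)\le N\eps_N/\eps\quad\text{for }\eps\ge\eps_N.
\end{equation}
The equality is immediate. For the inequality, if $\eps_N=N^{-1/d}$, use $\eps^{-d}=N(\eps_N/\eps)^d$. Otherwise $1/N\le\lambda_1(N)<N^{-1/d}$, so $d\ge2$ and the product contains the factor $\eps_N/\eps$.

\begin{theorem}[Packing numbers of the active nodes]\label{thm:pack}
For every $t\in\cT$ and $0<\eps\le1$,
\[
\cP(F_N,\eps/N)\le C\,\cD_N(\eps).
\]
If $t\in(0,1)^d$, then there is $N_0=N_0(t)$ such that, for all $N\ge N_0$ and $0<\eps\le1$,
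\[
\cP(G_N,\eps/N)\ge c\,\cD_N(\eps).
\]
\end{theorem}

\begin{proof}
To a pair $(n,k)$ in the definition of $F_N$, attach the vector $v=(n/N,k-nt)\in\Lambda_N$. It lies in $K=[1,2]\times[-1,1]^d$. The map $\pi(x,y)=y/x$ is Lipschitz on $K$, and
\[
\pi(v)=N(k/n-t).
\]
Thus we have to estimate the size of $\eps$-separated sets of such projections. Let $v_1,\dots,v_{d+1}\in\Z$ be the coordinates of $v$ in the basis from (L2), and put $L_i=1/\lambda_i(N)$. We abbreviate the index $d+1$ by $*$. By Lemma~\ref{lem:lattice},
\begin{equation}\label{eq:L}
L_1\ge\dots\ge L_d\ge L_*\ge1,\qquad L_1\cdots L_dL_*\asymp N,\qquad |v_i|\le CL_i\quad(v\in K).
\end{equation}

\emph{Upper bound.} Since $\pi(K)\subset[-1,1]^d$, the packing number is at most $C\eps^{-d}$. Next, divide the range of $v_i$ into intervals of length $c\eps L_i$. At most $C\min(L_i,1/\eps)$ of them contain an integer. If $c$ is small, two points of $K$ in the same product of intervals have projections at distance less than $\eps$. Hence the packing number is also at most
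\[
C\prod_{i=1}^{d+1}\min(L_i,1/\eps)\le CN\prod_{i=1}^{d-1}\min(1,\lambda_i/\eps).
\]

\emph{Lower bound, Step 1: selection of vectors.} Rotations of a torus are uniformly recurrent, so the positive integers $q$ with $\|qt\|\le\tau$ have bounded gaps. For each of them, $q+1$ is regular. Hence $[N,2N)$ contains at least $c_1N$ regular integers when $N$ is large.

For a regular $n$, the $2^d$ attached vectors span $\R^{d+1}$: their differences include all $(0,e_i)$, and their first entry is nonzero. So at least one of them has $v_*\ne0$. This gives at least $c_1N$ vectors with $v_*\ne0$.

By \eqref{eq:L}, at most $C\kappa N$ of these satisfy $|v_*|<\kappa L_*$. If an integer $g\ge1$ divides both $v_d$ and $v_*\ne0$, then $g\le CL_*\le CL_d$, and there are at most $CN/g^2$ such vectors. Thus at most $CN/M$ vectors have $\gcd(v_d,v_*)>M$. Fix $\kappa$ small and $M$ large, discard both groups, and apply the pigeonhole principle. We obtain a set $\mathcal V$ of at least $cN$ vectors, attached to nodes of $G_N$, such that
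\begin{equation}\label{eq:V}
|v_*|\ge\kappa L_*\ \text{ on }\mathcal V,\qquad \gcd(v_d,v_*)\text{ and the sign of }v_*\text{ are constant on }\mathcal V.
\end{equation}

\emph{Step 2: counting close pairs.} Let $P$ be the number of ordered pairs $(v,w)\in\mathcal V^2$, diagonal included, with $|\pi(v)-\pi(w)|<\eps$. For such a pair, let $\zeta$ be the ratio of the first entry of $w$ to that of $v$. Then $|w-\zeta v|\le2\eps$, so (L2) gives $|w_i-\zeta v_i|\le C\eps L_i$ for all $i$. Consequently, the integers
\[
\Delta_i=w_iv_*-v_iw_*=(w_i-\zeta v_i)v_*-v_i(w_*-\zeta v_*)
\]
satisfy
\begin{equation}\label{eq:Delta}
|\Delta_i|\le C\eps L_iL_*,\qquad 1\le i\le d.
\end{equation}

Suppose first that $\Delta_d=0$. Then $(v_d,v_*)$ and $(w_d,w_*)$ are proportional, and hence equal by \eqref{eq:V}. Now \eqref{eq:V} and \eqref{eq:Delta} give $|w_i-v_i|\le C\eps L_i$ for $i<d$. The number of these pairs is at most $CN\prod_{i<d}(1+\eps L_i)$.

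Suppose next that $\Delta_d\ne0$. Fix $v_*$ and $w_*$, in one of at most $CL_*^2$ ways, and let $g=\gcd(v_*,w_*)$. The integer $g$ divides every $\Delta_i$. Since $\Delta_d\neq0$,
\[
g\le|\Delta_d|\le C\eps L_dL_*\le C\eps L_iL_*\qquad(1\le i\le d).
\]
Therefore $\Delta_i$ takes at most $C\eps L_iL_*/g$ values, zero included. Given $\Delta_i$, the integer $v_i$ lies in one residue class modulo $|v_*|/g$, and it determines $w_i$. This leaves at most
\[
1+CL_ig/|v_*|\le CL_ig/L_*
\]
choices, where we used $L_i\ge L_*$. Hence there are at most $C\eps L_i^2$ choices of $(v_i,w_i)$. The number of pairs of this second kind is at most $CL_*^2\prod_{i\le d}(\eps L_i^2)\le C\eps^dN^2$. Altogether,
\[
P\le CN\prod_{i<d}(1+\eps L_i)+C\eps^dN^2\le \frac{CN^2}{\cD_N(\eps)}.
\]

\emph{Step 3: extraction.} Join two distinct vectors of $\mathcal V$ if they form a close pair. By Tur\'an's theorem, this graph has an independent set of size at least $(\#\mathcal V)^2/P\ge c\,\cD_N(\eps)$. The corresponding nodes are $\eps/N$-separated.
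\end{proof}

By \eqref{eq:D}, $h_N$ is, up to constants, the largest scale at which a positive proportion of the active nodes can be separated.

\subsection{Almost Sure Convergence}

\begin{lemma}[Maximal inequality]\label{lem:max}
Let $t\in\cT$, and let $X$ satisfy \eqref{eq:tail} with an admissible $W$. Then
\[
\PP\Big(\max_{N\le n<2N}|\cR_n(X,t)|>x\Big)\le Cx^{-p}\,N\,W(h_N),\qquad x>0.
\]
If $(\psi_n)$ is a rate and $\sum_nW(h_n)\psi_n^{-p}<\infty$, then $\cR_n(X,t)=o(\psi_n)$ almost surely.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to $F_N$, with $\rho=1/N$ and with $J$ defined by $2^{-J}\le\eps_N<2^{1-J}$. Since $\#F_N\le2^dN$, we have $a_{J+1}\le CNW(h_N)$. For $j\le J$, Theorem~\ref{thm:pack}, \eqref{eq:D} and admissibility give
\[
a_j\le CN2^{-(J-j)}\,W(2^{J-j+1}h_N)\le C\,2^{-(1-\theta)(J-j)}NW(h_N).
\]
Summing a geometric series and using \eqref{eq:convex}, we obtain the inequality.

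Because $W(h_n)$ is non-increasing and $\psi_{2n}\asymp\psi_n$,
\begin{equation}\label{eq:cond}
\sum_nW(h_n)\psi_n^{-p}<\infty\quad\Longleftrightarrow\quad\sum_NNW(h_N)\psi_N^{-p}<\infty.
\end{equation}
The second assertion follows from the Borel--Cantelli lemma, applied with $x=\psi_{2N}/l$ for each $l\in\mathbb N$.
\end{proof}

\begin{theorem}[Diophantine criterion for strong convergence]\label{thm:main}
Let $t\in(0,1)^d$, let $W$ be admissible, and let $(\psi_n)$ be a rate. Then $\cR_n(X,t)=o(\psi_n)$ almost surely for every $X\in\cC(W)$ if and only if
\begin{equation}\label{eq:test}
\sum_{n=1}^\infty\frac{W(h_n(t))}{\psi_n^2}<\infty.
\end{equation}
Moreover, there is a strictly stationary, integer-valued field $X^W\in\cC(W)$, depending only on $W$ and $d$, such that for every $t\in(0,1)^d$,
\[
\PP\big(\cS_n(X^W,t)\text{ converges}\big)=
\begin{cases}
1,&\sum_nW(h_n(t))<\infty,\\[2pt]
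0,&\sum_nW(h_n(t))=\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:max} with $p=2$. Suppose that the series \eqref{eq:test} diverges.

Put $r_N=\tau h_N/8$. For $0<r\le r_{N_0}$, let $N(r)$ be the largest $N$ with $r\le r_N$, and put $A(r)=\psi_{N(r)}$. For larger $r$, put $A(r)=1$. Define $X$ by \eqref{eq:poisson}, with $e=(z,r)\in\R^d\times(0,1]$ and
\[
d\nu=(2r)^{-d}A(r)^{-2}\,dz\,dW(r),\qquad g_e=A(r)\,\mathbf 1_{B(z,r)}.
\]
This field is strictly stationary, and $\E X_s^2=W(1)$. For $|s-s'|=h$, admissibility gives
\[
\E|X_s-X_{s'}|^2\le\int_0^1\min\Big(2,\frac{d\cdot h}r\Big)\,dW(r)\le2W(h)+d\sum_{j\ge0}2^{-j}W(2^{j+1}h)\le CW(h).
\]
Thus $X\in\cC(W)$.

We apply Lemma~\ref{lem:poisson} to $\ell_n=\cR_n(\cdot,t)/\psi_n$ with $x=w_0$. For almost every $e$, the function $g_e$ is constant near $t$, so $\ell_n(g_e)=0$ for large $n$.

Let $r\le r_{N_0}$ and $N=N(r)$. By Theorem~\ref{thm:pack} and \eqref{eq:D}, $G_N$ contains at least $cN$ nodes $s$ that are $h_N$-separated. The cubes $B(s,r)$ around them are disjoint. If $z$ lies in one of these cubes, then $B(z,r)$ contains $s$. It does not contain $t$, because $2r\le\tau/(4N)$. By \eqref{eq:good}, some $n\in[N,2N)$ satisfies
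\[
\cR_n(g_e,t)\ge w_0\psi_N\ge w_0\psi_n.
\]
For any power of two $N_1\ge N_0$, the set of these points $e$ with $N(r)\ge N_1$ has $\nu$-measure at least
\[
c\int_0^{r_{N_1}}\frac{N(r)}{\psi_{N(r)}^2}\,dW(r)
\ge\frac c2\int_0^{r_{N_1}}\sum_{N_1\le N\le N(r)}\frac N{\psi_N^2}\,dW(r)
=\frac c2\sum_{N\ge N_1}\frac{N\,W(r_N)}{\psi_N^2}.
\]
Here we used that $N/\psi_N^2$ at least doubles when $N$ doubles. Since $W(r_N)\ge(\tau/8)W(h_N)$, the last series diverges by \eqref{eq:cond}. Lemma~\ref{lem:poisson} now yields $\limsup_n|\cR_n(X,t)|/\psi_n\ge w_0$ almost surely.

If $\psi_n\equiv1$, then $A\equiv1$. The field is then integer-valued and does not depend on $t$; we call it $X^W$. Since $\E|\cR_n(X^W,t)|^2\le CW(1/n)\to0$, any limit of $\cS_n(X^W,t)$ must almost surely equal $X^W_t$. This proves the last assertion.
\end{proof}

\begin{corollary}[Critical H\"older exponent]\label{cor:crit}
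Let $t\in(0,1)^d$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\alpha>\alpha_c(t)$, then $\cS_n(X,t)\to X_t$ almost surely for every $X\in\cC^\alpha$.
\item[\textnormal{(ii)}] If $0<\alpha<\alpha_c(t)$, then $\cS_n(X,t)$ diverges almost surely for some stationary $X\in\cC^\alpha$.
\item[\textnormal{(iii)}] For $d\ge2$, the set of values of $\alpha_c$ on $(0,1)^d$ is $\{\frac12\}\cup[\frac23,\frac d{d+1}]$. The value $\frac12$ occurs exactly at the rational points. Every other value occurs at a point lying on no rational hyperplane.
\end{enumerate}
\end{corollary}

\begin{proof}
The classes $\cC^\alpha$ decrease as $\alpha$ grows, so we may assume $\alpha<1$. By (L4), $\sum_NNh_N^\alpha$ converges if $\alpha>\alpha_c(t)$, and its terms are unbounded if $\alpha<\alpha_c(t)$. Hence (i) and (ii) follow from \eqref{eq:cond} and Theorem~\ref{thm:main}.

The decreasing function $w\mapsto(1+w)/(1+2w)$ maps $[\frac1{d-1},1]$ onto $[\frac23,\frac d{d+1}]$. Since $\hw$ is $\Z^d$-periodic, (iii) follows from Remark~\ref{rem:w}.
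\end{proof}

\begin{corollary}[Convergence at all points]\label{cor:all}
Let $W$ be admissible. If $\sum_nW(n^{-1-1/d})<\infty$, then $\cS_n(X,t)\to X_t$ almost surely for each $X\in\cC(W)$ and each $t\in\cT$. Otherwise, with probability one, $\cS_n(X^W,t)$ diverges for almost every $t$.
\end{corollary}

\begin{proof}
Since $h_n\le n^{-1-1/d}$, the first assertion follows from Lemma~\ref{lem:max}. For the second, by Theorem~\ref{thm:main} and Fubini's theorem, it suffices to show that almost every $t$ has $h_n=n^{-1-1/d}$ for all large $n$.

For $d=1$ this holds at every $t$ by (L1). For $d\ge2$, the inequality $\lambda_1(n)<n^{-1/d}$ yields an integer $q$ with
\[
\|qt\|<n^{-1/d}<q^{-1/(d-1)}.
\]
As $\sum_qq^{-d/(d-1)}<\infty$, almost every $t$ admits only finitely many $q$ with $\|qt\|<q^{-1/(d-1)}$. If $t\notin\Q^d$, each such $q$ serves only finitely many $n$.
\end{proof}

\begin{remark}
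The case $d=1$ already shows that the strong convergence statement in \cite{SS} fails without a further assumption, even for mean square continuous stationary processes. In that case the point plays no role. For $d=2$ the critical exponent separates rational from irrational points, and for $d\ge3$ it takes a continuum of values. These effects concern the full sequence of operators. Along $n=2^j$, Chebyshev's inequality gives almost sure convergence in $\cC^\alpha$ for every $\alpha>0$.
\end{remark}

\subsection{Almost Sure Rates}

Theorem~\ref{thm:main} decides which rates hold in $\cC^\alpha$ when $\alpha<1$. We now find the best exponent for all $\alpha<2$. Define
\[
V_N(\alpha)=\sup_{0<\eps\le1}\cD_N(\eps)(\eps/N)^\alpha,\qquad
\varrho(\alpha,t)=\limsup_N\frac{\log V_N(\alpha)}{\log N}.
\]
By (L1), $\cD_N(1)\ge c$, so $\varrho(\alpha,t)\ge-\alpha$. For $\alpha\le1$, \eqref{eq:D} gives $V_N(\alpha)=Nh_N^\alpha$, and hence
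\begin{equation}\label{eq:rho}
\varrho(\alpha,t)=1-\alpha/\alpha_c(t),\qquad 0<\alpha\le1.
\end{equation}

\begin{theorem}[Best almost sure rate]\label{thm:rate}
Let $0<\alpha<2$ and $t\in(0,1)^d$. Every $X\in\cC^\alpha$ satisfies
\[
\limsup_{n\to\infty}\frac{\log|\cR_n(X,t)|}{\log n}\le\frac{\varrho(\alpha,t)}2\qquad\text{almost surely}.
\]
There is a stationary field in $\cC^\alpha$, independent of $t$, for which equality holds almost surely.
\end{theorem}

\begin{proof}
Suppose, more generally, that \eqref{eq:tail} holds with $W(h)=h^\alpha$ for some $p,\alpha>0$. Choose $J$ as in Lemma~\ref{lem:max}. Then $J\le1+\log_2N$, and Theorem~\ref{thm:pack} gives $a_j\le CV_N(\alpha)$ for all $j\le J+1$. Hence, for $N\ge2$,
\begin{equation}\label{eq:log}
\PP\Big(\max_{N\le n<2N}|\cR_n(X,t)|>N^\gamma\Big)\le C(\log N)^{p+1}V_N(\alpha)N^{-p\gamma}.
\end{equation}
This is summable over $N$ when $p\gamma>\varrho(\alpha,t)$. Taking $p=2$ proves the upper bound.

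For equality, use \eqref{eq:poisson} with $e=(z,r,u)\in\R^d\times(0,1]\times(0,\infty)$ and
\[
d\nu=\frac{r^{\alpha-d-1}\,dz\,dr\,du}{u^3(1+|\log u|)^2},\qquad g_e(s)=u\,(1-|s-z|/r)_+.
\]
The field is stationary and square-integrable. For $|s-s'|=h$,
\[
\E|X_s-X_{s'}|^2\le C\int_0^1\min(1,h/r)^2r^{\alpha-1}dr\le Ch^\alpha.
\]

Let $-1<\gamma<\varrho(\alpha,t)/2$; this range is nonempty because $\alpha<2$. Each $g_e$ is Lipschitz, so $\cR_n(g_e,t)=O(1/n)=o(n^\gamma)$. Given a large $N$, choose $h=\eps/N$ with $\cD_N(\eps)h^\alpha\ge V_N(\alpha)/2$, and take an $h$-separated set of at least $c\,\cD_N(\eps)$ nodes of $G_N$. Consider the points $e$ for which $\tau h/16\le r\le\tau h/8$, the center $z$ lies within $r/2$ of one of these nodes, and $u\ge C_1N^\gamma$.

If $C_1$ is large, \eqref{eq:good} shows that each such $e$ has $\cR_n(g_e,t)\ge w_0u/2\ge n^\gamma$ for some $n\in[N,2N)$. These points have $\nu$-measure at least $cV_N(\alpha)N^{-2\gamma}(\log N)^{-2}$, which is unbounded in $N$. By Lemma~\ref{lem:poisson}, $\limsup_nn^{-\gamma}|\cR_n(X,t)|\ge1$ almost surely. Let $\gamma\uparrow\varrho(\alpha,t)/2$ along a sequence.
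\end{proof}

For example, fields with exponential covariance belong to $\cC^1$. In that class the root mean square error is $O(n^{-1/2})$. The best almost sure bound is $n^{-1/2+o(1)}$ at rational points, but only $n^{-1/(2d)+o(1)}$ at almost every point.

\subsection{Path-wise Divergence}

We now fix the sample path and let the point vary. Let $D(X)$ be the random set of all $t\in\cT$ at which $\cS_n(X,t)$ has no finite limit. It depends only on the values of $X$ at rational points.

Our lower bound uses balls around Poisson points, as in Jaffard's analysis of L\'evy processes \cite{Ja}. It also uses the mass transference principle of Beresnevich and Velani \cite{BV}, in the following form. Let $\rho_i\to0$ and $0<\vartheta<d$. If $\limsup_iB(z_i,\rho_i^{\vartheta/d})$ has full Lebesgue measure in $\R^d$, then $\limsup_iB(z_i,\rho_i)$ has Hausdorff dimension at least $\vartheta$ in every ball.

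\begin{theorem}[Dimension of the divergence set]\label{thm:dim}
Let $\frac d{d+1}<\alpha<\min(d,2)$. Every $X\in\cC^\alpha$ satisfies
\[
\dim_HD(X)\le(d+1)\Big(1-\frac\alpha d\Big)\qquad\text{almost surely},
\]
and equality holds almost surely for some stationary $X\in\cC^\alpha$.
\end{theorem}

\begin{proof}
Denote the right-hand side by $\vartheta_0$.

\emph{Upper bound.} Divide $\cT$ into $N^d$ cubes of side $1/N$. For a cube with center $y$, let $F$ consist of the nodes $k/n\in\cT\cap B(y,2/N)$ with $N\le n\le2N$. Then $\#F\le CN$. Apply Lemma~\ref{lem:chain} at $y$, with $\rho=2/N$ and $2^J\asymp N^{1/d}$. For all $j\le J+1$ we have $a_j\le C2^{j(d-\alpha)}N^{-\alpha}$. Since $\alpha<d$, for $\gamma>0$ we obtain
\[
\PP\Big(\max_{s\in F}|X_s-X_y|>N^{-\gamma}\Big)\le CN^{1-\alpha(d+1)/d+2\gamma}.
\]
Call the cube \emph{bad} if this event occurs. The number $M_N$ of bad cubes satisfies $\E M_N\le CN^{\vartheta_0+2\gamma}$, so $\sum_NM_NN^{-\vartheta_0-3\gamma}<\infty$ almost surely. Therefore the points lying in infinitely many bad cubes form a set of dimension at most $\vartheta_0+3\gamma$.

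At any other point $t$, we have $|\cS_n(X,t)-\cS_N(X,t)|\le2N^{-\gamma}$ for $N\le n\le2N$ and all large $N$. Thus $\cS_n(X,t)$ is a Cauchy sequence. Let $\gamma\downarrow0$ along a sequence.

\emph{Lower bound.} Let $\Pi_j$, $j\ge1$, be independent Poisson processes in $\R^d$ with constant intensities $j^{-2}2^{j(d-\alpha)}$. Put
\[
X_s=\sum_{j\ge1}\ \sum_{z\in\Pi_j}j\,(2-2^j|s-z|)_+.
\]
This field is nonnegative and stationary, with finite mean and variance. Its increments have mean zero, and for $|s-s'|=h$,
\[
\E|X_s-X_{s'}|^2\le C\sum_j2^{-j\alpha}\min(1,2^jh)^2\le Ch^\alpha.
\]

Fix $\frac d{d+1}<b<b'<1$ and $0<\sigma<1-\frac\alpha d$. Then $\sigma<b$. Let $U_j$ be the set of points within $2^{-j}$ of some $k/n$ with $k\in\Z^d$ and $1\le n\le2^{bj}$. By Dirichlet's theorem, each $z$ satisfies $\|nz\|\le2^{-bj/d}$ for some $1\le n\le2^{bj}$. If $z\notin U_j$, then this $n$ is less than $2^{j-bj/d}$. Hence the complement of $U_j$ in $\R^d/\Z^d$ has measure at most $2^d\,2^{j-bj/d-bj}$, which is summable in $j$.

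By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, for almost every $t$ the set $U_j$ fills at least half of $B(t,2^{-\sigma j})$ for all large $j$. For such $t$, the number of points of $\Pi_j\cap U_j$ in this cube is Poisson with mean at least $cj^{-2}2^{j(d-\alpha-\sigma d)}\to\infty$. By Fubini's theorem again, the upper limit of the cubes
\[
B(z,2^{-\sigma j}),\qquad j\ge1,\quad z\in\Pi_j\cap U_j,\quad |z|\le j,
\]
has full measure almost surely. By the mass transference principle, the upper limit $L$ of the smaller cubes $B(z,2^{-b'j})$ has dimension at least $\sigma d/b'$ in $(0,1)^d$.

Let $t\in L\cap(0,1)^d$. For infinitely many $j$, there are $n\le2^{bj}$ and $k$ with
\[
X_{k/n}\ge j,\qquad |nt-k|\le2^{bj}(2^{-b'j}+2^{-j}).
\]
The last bound tends to $0$. So for large $j$ the node $k/n$ lies in $\cT$, and its weight is bounded below. Since $X\ge0$, we get $\cS_n(X,t)\ge cj$. Thus the sequence $\cS_n(X,t)$ is unbounded and $t\in D(X)$. Let $\sigma\uparrow1-\alpha/d$ and $b'\downarrow d/(d+1)$ along sequences.
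\end{proof}

\section{Application}

The fields constructed so far were designed to be extremal. In this section, we show that the same criterion applies to a classical model for heavy-tailed spatial data.

Let $0<p<2$ and $0<H<\min(1,d/p)$, and put $\beta=d/p-H>0$. The \emph{moving average fractional stable field} is
\[
Z_s=\int_{\R^d}\big(|s-z|_2^{-\beta}-|z|_2^{-\beta}\big)\,M(dz),
\]
where $M$ is a symmetric $p$-stable random measure with Lebesgue control measure and $|\cdot|_2$ is the Euclidean norm. We refer to \cite{ST} for stable integrals. Up to a constant factor, $Z$ has the law of the series \eqref{eq:poisson} with $e=(z,u)\in\R^d\times(0,\infty)$ and
\[
d\nu=p\,u^{-p-1}\,dz\,du,\qquad g_e(s)=u\big(|s-z|_2^{-\beta}-|z|_2^{-\beta}\big).
\]
The increment $Z_s-Z_{s'}$ is symmetric $p$-stable with scale $c|s-s'|_2^H$. Hence \eqref{eq:tail} holds with $W(h)=h^{pH}$.

\begin{theorem}[Zero--one law for fractional stable fields]\label{thm:stable}
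Let $t\in(0,1)^d$.
\begin{enumerate}
\item[\textnormal{(i)}] If $\sum_nh_n(t)^{pH}<\infty$, then $\cS_n(Z,t)\to Z_t$ almost surely. Otherwise $\cS_n(Z,t)$ is almost surely unbounded. In particular, the transition occurs at $pH=\alpha_c(t)$.
\item[\textnormal{(ii)}] Almost surely,
\[
\limsup_{n\to\infty}\frac{\log|\cR_n(Z,t)|}{\log n}=\frac{\varrho(pH,t)}p.
\]
For $pH\le1$, this exponent equals $1/p-H/\alpha_c(t)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For almost every $e$, the function $g_e$ is finite at all nodes and smooth near $t$. Hence $\cR_n(g_e,t)=O(1/n)$.

Let $N\ge N_0$, $0<\eps\le1$ and $h=\eps/N$. Choose an $h$-separated set of at least $c\,\cD_N(\eps)$ nodes $s\in G_N$. Let $E_{N,h}$ be the union of the cubes $B(s,\kappa h)$, where $\kappa\le\tau/4$ is a small constant. Its volume is at least $c\,\cD_N(\eps)h^d$. For $z\in E_{N,h}$ we have $|t-z|_2\ge\tau h/4$. Since $\cR_n$ annihilates constants, \eqref{eq:good} gives $n\in[N,2N)$ with
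\begin{equation}\label{eq:spike}
\cR_n(g_e,t)\ge u\big(w_0(\sqrt d\,\kappa)^{-\beta}-(\tau/4)^{-\beta}\big)h^{-\beta}\ge u\,h^{-\beta},
\end{equation}
provided that $\kappa$ is small enough.

(i) If $pH<1$, the convergence part is Lemma~\ref{lem:max}. If $pH\ge1$, the series converges, and the same lemma applies with $W(h)=h^\alpha$ for any $\alpha\in(\frac d{d+1},1)$.

Suppose now that the series diverges, and let $x>0$. By \eqref{eq:spike}, for any power of two $N_1\ge N_0$, the set of $e$ with $|\cR_n(g_e,t)|\ge x$ for some $n\ge N_1$ has $\nu$-measure at least
\[
x^{-p}\int_{\R^d}\sup_{N\ge N_1}h_N^{-p\beta}\,\mathbf 1_{E_{N,h_N}}(z)\,dz.
\]
By (L3), $h_N^{-p\beta}$ grows at least geometrically, so the supremum is at least a constant times the sum. The measure is therefore at least
\[
cx^{-p}\sum_{N\ge N_1}Nh_N^{d-p\beta}=cx^{-p}\sum_{N\ge N_1}Nh_N^{pH}=\infty.
\]
Apply Lemma~\ref{lem:poisson} for every $x\in\mathbb N$.

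(ii) The upper bound follows from \eqref{eq:log} with $\alpha=pH$. For the lower bound, let $-1<\gamma<\varrho(pH,t)/p$; this range is nonempty because $H<1$. Choose $h=\eps/N$ with $\cD_N(\eps)h^{pH}\ge V_N(pH)/2$. By \eqref{eq:spike}, the set of $e$ with $\cR_n(g_e,t)\ge n^\gamma$ for some $n\in[N,2N)$ has measure at least $cV_N(pH)N^{-p\gamma}$. This is unbounded in $N$, so Lemma~\ref{lem:poisson} gives $\limsup_nn^{-\gamma}|\cR_n(Z,t)|\ge1$ almost surely. Let $\gamma\uparrow\varrho(pH,t)/p$ along a sequence. The last assertion is \eqref{eq:rho}.
\end{proof}

Table~\ref{tab} lists the thresholds at three points of the unit cube, computed from Remark~\ref{rem:w}. For example, take $p=1.4$ and $H=1/2$, so that $pH=0.7$. With probability one, the trilinear interpolants of $Z$ converge at the first two points and are unbounded at the third.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
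\toprule
Point $t$ & $\hw(t)$ & $\alpha_c(t)$\\
\midrule
$\frac13(1,1,1)$ & $\infty$ & $1/2$\\[2pt]
$\frac13(\sqrt2,\sqrt2,\sqrt2)$ & $1$ & $2/3$\\[2pt]
$\frac13(\sqrt2,\sqrt3,\sqrt5)$ & $1/3$ & $3/4$\\
\bottomrule
\end{tabular}
\caption{Critical exponents in dimension $d=3$.}
\label{tab}
\end{table}

\section{Conclusion}

We have characterized the almost sure convergence of multivariate SINNOs at each interior point by a series test (Theorem~\ref{thm:main}). The relevant scale is the separation $h_n(t)$ between active nodes of different orders, which is much smaller than the mesh size $1/n$. In dimension $d\ge2$ this separation depends on the rational approximations to $t$. The packing estimate behind the test also gives the best almost sure exponents for H\"older classes and the exact exponents for fractional stable fields. Along a single sample path, the sharp bound for the dimension of the divergence set is $(d+1)(1-\alpha/d)$ (Theorem~\ref{thm:dim}).

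Future directions include exact series tests for moduli that are not admissible, anisotropic grids, and activation functions without compact support.

\begin{thebibliography}{99}

\bibitem{CE} P. Cardaliaguet and G. Euvrard. Approximation of a function and its derivative with a neural network. \emph{Neural Networks}, 5:207--220, 1992.

\bibitem{An} G. A. Anastassiou. Rate of convergence of some neural network operators to the unit-univariate case. \emph{J. Math. Anal. Appl.}, 212:237--262, 1997.

\bibitem{Co1} D. Costarelli. Interpolation by neural network operators activated by ramp functions. \emph{J. Math. Anal. Appl.}, 419:574--582, 2014.

\bibitem{Co2} D. Costarelli. Neural network operators: constructive interpolation of multivariate functions. \emph{Neural Networks}, 67:28--36, 2015.

\bibitem{QY} Y. Qian and D. Yu. Rates of approximation by neural network interpolation operators. \emph{Appl. Math. Comput.}, 418:126781, 2022.

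\bibitem{WYG} G. Wang, D. Yu, and L. Guan. Neural network interpolation operators of multivariate functions. \emph{J. Comput. Appl. Math.}, 431:115266, 2023.

\bibitem{SS} S. Saini and U. Singh. Constructive approximation of random process via stochastic interpolation neural network operators. arXiv:2512.24106, 2025.

\bibitem{AS} K. Abramowicz and O. Seleznjev. Multivariate piecewise linear interpolation of a random field. arXiv:1102.1871, 2011.

\bibitem{HK} M. G. Hahn and M. J. Klass. Sample-continuity of square-integrable processes. \emph{Ann. Probab.}, 5:361--370, 1977.

\bibitem{Ta} M. Talagrand. Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.}, 18:1--49, 1990.

\bibitem{Be} W. Bednorz. A theorem on majorizing measures. \emph{Ann. Probab.}, 34:1771--1781, 2006.

\bibitem{HS} Z. Huang and N. de Saxc\'e. Local distribution of rational points in flag varieties. arXiv:2510.09954, 2025.

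\bibitem{Kh} A. Khintchine. \"Uber eine Klasse linearer diophantischer Approximationen. \emph{Rend. Circ. Mat. Palermo}, 50:170--195, 1926.

\bibitem{Ma} A. Marnat. About Jarn\'ik's-type relation in higher dimension. \emph{Ann. Inst. Fourier}, 68:131--150, 2018.

\bibitem{Sc} W. M. Schmidt. Simultaneous approximation to algebraic numbers by rationals. \emph{Acta Math.}, 125:189--201, 1970.

\bibitem{Ca} J. W. S. Cassels. \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem{Ja} S. Jaffard. The multifractal nature of L\'evy processes. \emph{Probab. Theory Related Fields}, 114:207--227, 1999.

\bibitem{BV} V. Beresnevich and S. Velani. A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures. \emph{Ann. of Math.}, 164:971--992, 2006.

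\end{thebibliography}

\end{document}
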